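# THE EXACT SAMPLE COMPLEXITY OF DIFFERENTIALLY PRIVATE AUCTION DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many samples are needed to learn a near-optimal single-item auction under differential privacy (DP). For $k$ *independent, non-identical* bidders with values in $[0,h]$, revenue loss $\alpha h$ and privacy parameter $\varepsilon$, the answer is

$$\Theta\Big(\frac{k}{\alpha^2}+\frac{k\log(1/\alpha)}{\alpha\varepsilon}\Big),$$

where only absolute constants are hidden. The previous bound, due to Yang, Xiao, Kumar and Morgenstern, is $\widetilde O(k^2/\alpha^2+k^2/(\alpha\varepsilon))$.

Our learner satisfies *pure* DP, protects an entire bid profile, and runs in near-linear expected time. The lower bound holds even for *approximate* DP that protects a single bid. The learner avoids estimating distributions accurately. Instead, it selects a near-optimal price for every possible seller cost, at the privacy cost of selecting one price. We also improve the known bound for *unbounded* distributions.

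## 1 INTRODUCTION

A seller who tunes an auction on past bids publishes information about those bids whenever the auction is run. Differential privacy limits this leak, but it increases the amount of data required. Yang et al. (2025) gave an efficient pure-DP learner for the optimal single-item auction of Myerson (1981). This paper finds the optimal amount of data for their problem, up to a constant factor.

**Pure Differential Privacy.** One sample contains a value for each of the $k$ bidders. Our learner is $(\varepsilon,0)$-DP when a whole sample is replaced. Thus $\varepsilon$ is the total budget, which is $2k\epsilon_p$ in the notation of Yang et al.

**Efficiency.** The learner reads the samples once. Running times are in the unit-cost real arithmetic model.

**Notations.** $\mathrm{Rev}(M,\mathbf D)$ is the expected revenue of auction $M$ on the product distribution $\mathbf D$, and $\mathrm{OPT}=\mathrm{OPT}(\mathbf D)$ is its supremum over auctions. We write $[T]=\{1,\dots,T\}$ and $a^+=\max(a,0)$. Only $\widetilde O$ hides logarithms. Throughout, $0<\varepsilon\le1$ and $0<\alpha\le1/2$.

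### 1.1 RESULTS

**Problem 1.1** (Private Auction Learning). From $n$ samples of an unknown product distribution $\mathbf D$ on $[0,h]^k$, privately output an auction $M$ such that $\mathrm{Rev}(M,\mathbf D)\ge\mathrm{OPT}(\mathbf D)-\alpha h$ with probability at least $2/3$.

**Insight.** The natural approach is to release each bidder's CDF on a grid of $T\approx1/\alpha$ prices. This has two costs. The privacy budget is divided among $k$ bidders, and releasing $T$ prefix counts under pure DP incurs error of order $\log^2T/\varepsilon$ (Bairaktari et al., 2026).

We avoid the first cost by keeping at most one importance-sampled value from each sample. We avoid the second by releasing only a *price schedule*, which specifies the price offered to a bidder as a function of the seller's opportunity cost. Optimal prices increase with the cost, so a data point affects the schedule mainly where the schedule passes that point.

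**Theorem 1.2** (Upper Bound, Bounded). *An $(\varepsilon,0)$-DP algorithm solves Problem 1.1 with*
$$n=O\Big(\frac{k}{\alpha^2}+\frac{k\log(1/\alpha)}{\alpha\varepsilon}\Big)$$
*samples, one pass, and expected time $O(kn+n\log n)$. Success probability $1-\beta$ costs a further factor $O(\log(1/\beta))$ in samples.*

Weaker privacy requirements do not reduce this number.

**Theorem 1.3** (Lower Bound, Bounded). *Let $k\ge1$, $\alpha\le10^{-7}$ and $0\le\delta\le\alpha\varepsilon$. Suppose an algorithm solves Problem 1.1 and is $(\varepsilon,\delta)$-DP under a change of one value in one sample. Then*
$$n=\Omega\Big(\frac{k}{\alpha^2}+\frac{k\log(1/\alpha)}{\alpha\varepsilon}\Big).$$

| | Privacy | Samples |
|---|---|---|
| Guo et al. (2019) | none | $O(k\alpha^{-2}\log^2(k/\alpha))$ and $\Omega(k\alpha^{-2})$ |
| Yang et al. (2025) | pure | $\widetilde O(k^2/\alpha^2+k^2/(\alpha\varepsilon))$ |
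| This paper | pure or approximate | $\Theta(k/\alpha^2+k\log(1/\alpha)/(\alpha\varepsilon))$ |

For unbounded values, Yang et al. assume strong regularity. With OPT treated as a constant, their guarantee requires order $k^8/\alpha^4$ samples or more. We need only regularity, and no bound on the scale of the values.

**Theorem 1.4** (Upper Bound, Unbounded). *There is a polynomial-time $(\varepsilon,0)$-DP algorithm that, for every product of regular distributions, outputs an auction with revenue at least $(1-\alpha)\mathrm{OPT}$ with probability at least $2/3$, using*
$$n=O\Big(\frac{k}{\alpha^3}+\frac{k\log(1/\alpha)}{\alpha^2\varepsilon}+\frac{\log(2+|\log\mathrm{OPT}|)}{\varepsilon}\Big)\ \text{ samples.}$$

The first term is necessary even without privacy (Guo et al., 2019). We do not claim that the other two terms, or the dependence on $\beta$ in Theorem 1.2, are optimal. Our constants are large and have not been tuned.

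### 1.2 PRIOR WORK

**DP Mechanism Design.** McSherry and Talwar (2007) introduced the exponential mechanism and applied it to pricing. Huang et al. (2018) and Abernethy et al. (2019) used privacy to control non-myopic bidders. The closest work is Yang et al. (2025). We take from it the problem, the use of discretization and private quantiles, and the truncation approach to unbounded values.

**Sample Complexity of Auctions.** Following Cole and Roughgarden (2014) and Devanur et al. (2016), Guo et al. (2019) settled the non-private problem up to logarithms. Our hard instances combine their use of bidders who matter with probability about $1/k$ with a perturbed equal-revenue curve, as in Kleinberg and Leighton (2003). The privacy part of the lower bound uses the standard coupling argument (see Acharya et al., 2021).

The view of an optimal auction as monopoly pricing against an opportunity cost is due to Bulow and Roberts (1989). The auctions we output resemble the level auctions of Morgenstern and Roughgarden (2015).

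**Private Selection and Partitioning.** Our normalized deficit comes from the generalized exponential mechanism of Raskhodnikova and Smith (2016). Dwork et al. (2015) partition an ordered domain in one private sweep. PrivTree (Zhang et al., 2016) truncates scores to make privacy loss independent of depth, and Lebeda and Wu (2026) find heavy hitters on a whole tree at the cost of one level. Mixing with a uniform output is a standard device for pure DP. Ghazi et al. (2022) learn monotone functions privately by bisection, dividing the budget among the levels.

### 1.3 CONTRIBUTIONS

**A Constant-Factor Characterization.** Theorems 1.2 and 1.3 match in $k$, $\alpha$ and $\varepsilon$ simultaneously, including the logarithm.

**Private Pricing for All Costs.** We select $T$ prices under pure DP with the accuracy of a single exponential mechanism (Theorem 3.2).

**From Prices to Auctions.** We show that near-optimal price schedules yield a near-optimal auction (Theorem 3.1). The schedules need not come from an estimate of the distribution.

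## 2 PRELIMINARIES

### 2.1 MECHANISM DESIGN BASICS

Auctions are dominant-strategy truthful and individually rational, with nonnegative payments. They may be randomized. Any monotone allocation rule with threshold payments is such an auction.

For a value $v$, let $S(p)=\Pr[v\ge p]$. The monopoly profit at cost $\lambda\ge0$ is
$$\Pi(\lambda)=\sup_p\,(p-\lambda)S(p).$$
A distribution is *regular* if it is atomless, its support is an interval, and $R(q)=qS^{-1}(q)$ is concave on $(0,1]$.

**Lemma 2.1** (Myerson, 1981; Elkind, 2007). *Suppose the supports are finite. Let $\phi_i=\phi_i(v_i)$ be the ironed virtual value, that is, the slope of the least concave majorant of the points $(S_i(p),pS_i(p))$. Then $\mathrm{OPT}=\mathbb E\max_i\phi_i^+$, even if truthfulness is required only on the support. Moreover,*
$$\mathbb E[\phi_i\mathbf 1\{v_i\ge p\}]\ge pS_i(p),\qquad \mathbb E(\phi_i-\lambda)^+=\Pi_i(\lambda).$$

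**Lemma 2.2** (Devanur et al., 2016). *Rounding values down to multiples of $s$ lowers OPT by at most $s$. For regular distributions and $\zeta\le1/4$, capping values at any $h\ge\mathrm{OPT}/\zeta$ leaves optimal revenue at least $(1-4\zeta)\mathrm{OPT}$.*

A monotone rule for rounded or capped values can be run on the original values with the same payments. In particular, neither operation increases OPT.

### 2.2 DIFFERENTIAL PRIVACY BASICS

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(V)\in E]\le e^\varepsilon\Pr[\mathcal A(V')\in E]+\delta$ for all events $E$ and all neighbors $V,V'$. We write $\varepsilon$-DP when $\delta=0$. Post-processing preserves DP. Running $\varepsilon$-DP stages adaptively on disjoint blocks of samples is $\varepsilon$-DP.

**Lemma 2.3** (Exponential Mechanism; McSherry and Talwar, 2007). *Let $\pi$ be a fixed probability vector, and let each $f(o)$ change by at most $1$ between neighbors. Sampling $o$ with probability proportional to $\pi(o)e^{-\varepsilon f(o)/2}$ is $\varepsilon$-DP. For every $o^*$, it satisfies $\Pr[f(o)>f(o^*)+s]\le e^{-\varepsilon s/2}/\pi(o^*)$.*

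### 2.3 QUANTILE ESTIMATION

For a multiset $X$ over $\{0,\dots,T-1\}$, let $N(p)$ count its elements that are at least $p$, with the convention $N(0)=\infty$. For $s>0$, the routine QUANT$(X,s,\varepsilon)$ applies Lemma 2.3 to $z\in\{0,\dots,T-1\}$, with uniform $\pi$ and
$$\mathrm{err}(z)=\max\{0,\ s-N(z),\ N(z+1)-s\}.$$
The largest $z$ with $N(z)\ge s$ has error zero. Hence the error of the output exceeds $a$ with probability at most $Te^{-\varepsilon a/2}$.

## 3 PRIVATE AUCTIONS FOR BOUNDED DISTRIBUTIONS

Fix integers $T\ge4$ and $m\ge C\ln T/\varepsilon$, where $C$ is a sufficiently large absolute constant. We measure money in units of $h/(T-1)$, so rounded values lie in $\{0,\dots,T-1\}$. Set
$$K=320,\qquad\tau=\frac1{36K}.$$

### 3.1 THE PRIVATE LEARNER

A *schedule* is a nondecreasing map $t:\mathbb Z_{\ge0}\to\mathbb Z_{\ge1}$ with $t(\lambda)\ge\lambda$. Given schedules $t_1,\dots,t_k$, draw independent uniform $\omega_i\in(0,1)$. A bidder $i$ with value $x_i$ receives the score
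$$\sigma_i=\omega_i+\max\{\lambda:t_i(\lambda)\le x_i\},\qquad\max\emptyset=-\infty.$$
The *score auction* sells to the bidder with the highest nonnegative score, at her threshold price.

An *envelope* is a nonincreasing $U:[T]\to\mathbb R$ with $U(T)=10/k$. It *fits* $S$ if $S\le U\le80(S+1/k)$ on $[T]$. It defines the importance weights
$$W(x)=\sum_{z\in[T]}\frac1{U(z)}\min\Big\{1,\frac{U(z)}{U(x)}\Big\}^{3/2},\qquad x\in[T].$$

The first subroutine gives each sample to at most one bidder.

> **Algorithm 1** THIN$(w_1,\dots,w_k)$
>
> **Input:** $2n_0$ fresh samples, where $n_0=12kTm$, and marking probabilities $w_i(\cdot)$ with $w_i(0)=0$.
>
> 1. Draw $N\sim\mathrm{Poisson}(n_0)$ and keep the first $\min(N,2n_0)$ samples.
> 2. In each kept sample $x$, mark entry $i$ independently with probability $w_i(x_i)$. If any entry is marked, add the marked entry of smallest index $i$ to a multiset $X_i$.
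> 3. Return $X_1,\dots,X_k$.

The second subroutine learns one schedule. Each step chooses a price together with a nearly maximal interval of costs on which that price is good.

> **Algorithm 2** SWEEP$(X,U)$
>
> 1. For $p\in[T]$, let $\widetilde S(p)=\sum_{x\in X,\,x\ge p}1/(mW(x))$.
> 2. Set $G(T)=0$. For $p=T-1,\dots,1$, let $G(p)$ be $G(p+1)+\widetilde S(p)-\widetilde S(p+1)$ clipped to $[U(p)/K-1/k,\ 2U(p)]$.
> 3. Let $u(p,\lambda)=(p-\lambda)G(p)$. Define the *deficit* $d$ and its interval version $\Gamma$ by
> $$d(p,\lambda)=\max_{z\in[T]}\frac{u(z,\lambda)-u(p,\lambda)}{U(z)+U(p)},\qquad\Gamma(\lambda,\mu)=\min_{p\in[T]}\max\{d(p,\lambda),d(p,\mu)\},$$
> except that $\Gamma(\lambda,T)=\infty$.
> 4. Start with $\lambda=0$. While $\lambda<T$, take one *step*:
>    - Give each $(\mu,p)\in\{\lambda,\dots,T-1\}\times[T]$ the *penalty* $f(\mu,p)$ obtained by clipping $\max\{d(p,\lambda)-2\tau,\ d(p,\mu)-2\tau,\ 2\tau-\Gamma(\lambda,\mu+1)\}$ to $[0,\tau]$.
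>    - With probability $T^{-4}$, draw $(\mu,p)$ uniformly. Otherwise draw it with probability proportional to $T^{-7f(\mu,p)/\tau}$.
>    - Set $p_\nu=p$ for $\nu=\lambda,\dots,\mu$. Then set $\lambda\leftarrow\mu+1$.
> 5. Return $t(\lambda)=\max\{\lambda,\min_{\lambda\le\nu<T}p_\nu\}$ for $\lambda<T$, and $t(\lambda)=\lambda$ for $\lambda\ge T$.

The learner runs three stages on disjoint samples.

> **Algorithm 3** DPAUCTION
>
> **Input:** $49kTm$ samples, with values rounded down to integers $y_i$.
>
> 1. **Reserve.** From each of $m$ samples take the $T$-th largest value, or $0$ if $k<T$. Apply QUANT$(\cdot,m/2,\varepsilon)$ to obtain $r$. From now on use $x_i=(y_i-r)^+$.
> 2. **Envelopes.** Run THIN with $w_i(x)=1/(12T)$ for $x\ge1$. Let $J=\lceil\log_2k\rceil$. For each $i$, compute $z_j=\text{QUANT}(X_i,2^jm,\varepsilon2^{-j/2}/8)$ for $0\le j<J$, and put $z_J=0$. Set $U_i(p)=\frac{10}k2^{\min\{j:z_j<p\}}$.
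> 3. **Schedules.** Run THIN with $w_i(x)=W_i(x)/(12kT)$ for $x\ge1$. Set $t_i=\text{SWEEP}(X_i,U_i)$.
> 4. **Output.** Draw the $\omega_i$ and a uniformly random order of the bidders. Allocate by the score auction on $x$. If it has no winner and $r\ge1$, allocate to the first bidder in the order with $y_i\ge r$, if there is one. Charge threshold payments.

### 3.2 REVENUE OPTIMALITY AND RUNNING TIME

We first reduce the auction problem to $k$ pricing problems. Appendix A proves the following.

**Theorem 3.1** (Schedule Transfer). *Let $x_1,\dots,x_k\in\{0,\dots,T-1\}$ be independent. Let $t_1,\dots,t_k$ be random schedules, independent of one another and of the values. Suppose that $\theta\in[0,1/2]$, $\xi_i\ge0$, and for every $i$ and every integer $\lambda\ge0$,*
$$\mathbb E\big[(t_i(\lambda)-\lambda+1)\,S_i(t_i(\lambda))\big]\ge(1-\theta)\Pi_i(\lambda+1)-\xi_i.\tag{1}$$
*Then the score auction has expected revenue at least $(1-20\theta)\mathrm{OPT}-32-10\sum_i\xi_i$.*

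**Theorem 3.2** (Private Pricing for All Costs). *For every envelope $U$, SWEEP has the following properties.*

*(a) It is $\varepsilon/2$-DP under insertion or deletion of an element of $X$.*

*(b) Suppose $U$ fits $S$. Suppose the multiplicities of $x=1,\dots,T-1$ in $X$ are independent Poisson variables with means $cmW(x)(S(x)-S(x+1))$, where $c\in[1/2,1]$. Then (1) holds with $\xi=2/k$ and $\theta=C'/m\le1/2$, for an absolute constant $C'$.*

*(c) It runs in expected time $O(|X|+T^2\log T)$.*

*Proof Sketch.* Call a step *sound* if its chosen outcome has penalty below $\tau$. Unsound outcomes come almost entirely from the uniform draw, so they reveal very little. Each sound step must make progress, so only $O(1)$ sound steps compare prices on opposite sides of a given data point. The weights $W$ pay for that point's remaining influence. The full proof is in Appendix B. ∎

**Theorem 3.3** (Revenue Guarantee and Running Time). *DPAUCTION is $\varepsilon$-DP, makes one pass over its $n=49kTm$ samples, and takes expected time $O(kn+kT^2\log T)$. In the original units, its output $M$ satisfies*
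$$\mathbb E\,\mathrm{Rev}(M,\mathbf D)\ge\Big(1-\frac{20C'}m\Big)\mathrm{OPT}(\mathbf D)-\frac{106\,h}{T-1}.$$

*Proof Sketch.* The reserve leaves $O(T)$ positive entries per sample on average, which suffices to learn fitting envelopes. The second thinning then marks $O(1)$ entries per sample. Collisions only rescale each bidder's distribution by a constant, which does not change her optimal prices. Theorems 3.1 and 3.2 finish the argument. Appendix C gives the full proof and derives Theorem 1.2. ∎

## 4 GENERALIZATION TO UNBOUNDED DISTRIBUTIONS

For regular distributions, the median of $\max_iv_i$ is within a constant factor of OPT. We estimate this median privately and cap the values at $h=\Theta(\mathrm{OPT}/\alpha)$.

The statistical loss in Theorem 3.3 scales with OPT rather than $h$. We can therefore take $T=\Theta(\alpha^{-2})$ while keeping $m=\Theta(1/\alpha+\log T/\varepsilon)$. Appendix D proves Theorem 1.4 in this way.

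## 5 A MATCHING LOWER BOUND

Give each bidder a positive value with probability about $1/k$, spread over about $1/\alpha$ equally profitable prices. Moving mass of order $\alpha/k$ makes one hidden price slightly better than the others.

A near-optimal auction reveals the hidden prices of most bidders. Yet each hidden price affects only $O(n\alpha/k)$ entries of the data. Group privacy then forces $\varepsilon n\alpha/k=\Omega(\log(1/\alpha))$. Appendix E gives the full proof of Theorem 1.3.

## 6 CONCLUSION

For bounded values, the price of privacy in learning a single-item auction is an additive $\Theta(k\log(1/\alpha)/(\alpha\varepsilon))$ samples. It is the same for pure and approximate DP, and the same for one bid and a whole profile. Two questions remain.

**Confidence.** Can the factor $\log(1/\beta)$ be replaced by an additive term that does not depend on $k$?

**Other Environments.** The exact privacy term is open for regular distributions and for auctions with several units.

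## A SCHEDULE TRANSFER THEOREM

We prove Theorem 3.1. All probabilities include the schedules and the $\omega_i$. Put $\psi_i=\phi_i-2$. The pairs $(\psi_i,\sigma_i)$ are independent, and finite scores are almost surely distinct.

**One bidder.** Fix a real $\nu\ge0$ and let $\lambda=\lceil\nu-\omega_i\rceil$. Then $\sigma_i\ge\nu$ exactly when $x_i\ge t_i(\lambda)$. Let
$$q_i(\nu)=\Pr[\sigma_i\ge\nu],\qquad\rho_i(\nu)=\mathbb E[t_i(\lambda)\mathbf 1\{\sigma_i\ge\nu\}].$$
Since $|\lambda-\nu|<1$, condition (1) gives
$$\rho_i-(\nu-2)q_i\ge(1-\theta)\Pi_i(\nu+2)-\xi_i.$$
In particular, $\Pi_i(\nu+2)\le2(\rho_i+2q_i+\xi_i)$. Define a ranking error and an ironing error by
$$e_i(\nu)=\mathbb E\big[(\psi_i-\nu)^+\mathbf 1\{\sigma_i<\nu\}+(\nu-\psi_i)^+\mathbf 1\{\sigma_i\ge\nu\}\big],$$
$$g_i(\nu)=\mathbb E[\phi_i\mathbf 1\{\sigma_i\ge\nu\}]-\rho_i(\nu).$$
By Lemma 2.1, $g_i\ge0$ and
$$e_i+g_i=\Pi_i(\nu+2)+(\nu+2)q_i-\rho_i\le4q_i+\xi_i+\theta\Pi_i(\nu+2)\le6q_i+2\xi_i+2\theta\rho_i.$$

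**Markets.** A *market* $H$ is a family of independent copies of the bidders, with at most two copies of each. Write $\xi(H)=\sum_{i\in H}\xi_i$, and run the score auction on $H$. Let $B_i$ be the maximum of $0$ and the scores of the members other than $i$.

Then $\sum_i\mathbb Eq_i(B_i)$ is the probability of a sale, so it is at most $1$. Also $\sum_i\mathbb E\rho_i(B_i)$ is the revenue, which is at most $\mathbb E\max_H\phi_i^+\le2\,\mathrm{OPT}$. Therefore
$$\sum_{i\in H}\mathbb E[e_i(B_i)+g_i(B_i)]\le6+2\xi(H)+4\theta\,\mathrm{OPT}.\tag{2}$$

Let $s_1\ge s_2$ be the two largest numbers among the scores and two zeros. Let $\psi_w$ be the winner's $\psi$, or $0$ if nobody wins. Let $\psi_\ell$ be the largest $\psi$ of a loser, or $-\infty$ if there is none. Losers have $B_i=s_1$ and the winner has $B_i=s_2$. Hence
$$\mathcal E(H):=\mathbb E[(\psi_\ell-s_1)^++(s_2-\psi_w)^+]\le\sum_{i\in H}\mathbb Ee_i(B_i).\tag{3}$$

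In the original market $H_0$, the loss $\max_i\psi_i^+-\psi_w$ is the length of the set $\{\nu:\psi_w\le\nu<\psi_\ell^+\}$. Splitting this set at $s_2$ and $s_1$ gives
$$\mathbb E[\max_i\psi_i^+-\psi_w]\le\mathcal E(H_0)+\int_0^\infty\Pr[E_\nu]\,d\nu,\tag{4}$$
where $E_\nu$ is the event that $s_2\le\nu<s_1$ and $\psi_w\le\nu<\psi_\ell$.

**Splitting and doubling.** For a market $H$, let
$$a_H(\nu)=\Pr[s_1\le\nu<\max_H\psi_i],\qquad b_H(\nu)=\Pr[\psi_w\le\nu<s_1].$$
Split $H_0$ uniformly at random into $H_1$ and $H_2$. Given $E_\nu$, with probability $1/4$ the winner lands in $H_1$ and the best loser lands in $H_2$. The $b$-event then occurs in $H_1$, and the $a$-event occurs in $H_2$. By independence,
$$\Pr[E_\nu]\le4\,\mathbb E[b_{H_1}a_{H_2}]\le2\,\mathbb E[b_{H_1}^2+a_{H_2}^2],$$
where the expectations are over the split.

For $H\subseteq H_0$, let $2H$ consist of two independent copies of $H$. If the $a$-event occurs in both copies, then $s_1\le\nu<\psi_\ell$ in $2H$. If the $b$-event occurs in both, then $\psi_w\le\nu<s_2$ in $2H$. So (2) and (3) give
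$$\int_0^\infty(a_H^2+b_H^2)\,d\nu\le\mathcal E(2H)\le6+4\xi(H)+4\theta\,\mathrm{OPT}.$$
Thus the integral in (4) is at most $24+8\xi(H_0)+16\theta\,\mathrm{OPT}$.

**Conclusion.** The revenue on $H_0$ is at least $\mathbb E\psi_w-\sum_i\mathbb Eg_i(B_i)$, and $\mathbb E\max_i\psi_i^+\ge\mathrm{OPT}-2$. By (2), (3) and (4), the revenue is at least $\mathrm{OPT}-32-10\xi(H_0)-20\theta\,\mathrm{OPT}$. ∎

## B PRIVATE PRICING FOR ALL COSTS

We prove Theorem 3.2. Call $G$ *admissible* if it is nonincreasing, $G(T)=0$, and $U/K-1/k\le G\le2U$. Admissible functions form a convex set. Line 2 of SWEEP produces one on every input.

The deficit $d(p,\nu)$ is defined for real $\nu$ by the same formula. It is nonnegative and convex in $\nu$. It vanishes when $p$ is optimal at $\nu$, that is, when $p$ maximizes $u(\cdot,\nu)$.

Every step has an outcome of penalty zero: take the largest $\mu<T$ with $\Gamma(\lambda,\mu)\le2\tau$, and a price attaining that minimum.

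A *transcript* is any possible sequence of steps. A step from $\lambda$ with outcome $(\mu,p)$ is *sound for $G$* if its penalty under $G$ is below $\tau$. In that case $d(p,\cdot)<3\tau$ on $[\lambda,\mu]$ and $\Gamma(\lambda,\mu+1)>\tau$.

### B.1 STRUCTURE OF NEAR-OPTIMAL PRICES

Fix an admissible $G$. We repeatedly use $9\tau=1/(4K)$ and $1/k\le U$.

**Lemma B.1** (Crossing). *Let $\nu\le\nu'$ and $p\le p'$. If $d(p',\nu)\le3\tau$ and $d(p,\nu')\le3\tau$, then $d(p,\cdot)\le9\tau$ on $[\nu,\nu']$.*

*Proof.* The function $u(p',\cdot)-u(p,\cdot)$ has slope $G(p)-G(p')\ge0$. Its value at $\nu$ is therefore at most $3\tau(U(p')+U(p))$. For every $z$, it follows that
$$u(z,\nu)-u(p,\nu)\le3\tau\big(U(z)+2U(p')+U(p)\big)\le9\tau\big(U(z)+U(p)\big).$$
So $d(p,\nu)\le9\tau$, and convexity completes the proof. ∎

**Lemma B.2** (Progress). *Let $0\le a\le b<T$ be integers, and suppose $d(p,\cdot)\le9\tau$ on $[a,b]$. In any transcript, at most $C_0=1080K^2+3$ sound steps start in $[a,b]$.*

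*Proof.* Let $z$ be optimal at a real $\nu\in[a+1,b-1]$. The affine function $u(z,\cdot)-u(p,\cdot)$ is nonnegative at $\nu$ and is at most $9\tau(U(z)+U(p))$ at $\nu\pm1$. Hence $|G(z)-G(p)|\le(U(z)+U(p))/(4K)$. By admissibility,
$$\frac{U(z)}K\le G(z)+\frac1k\le3U(p)+\frac{U(z)+U(p)}{4K}.$$
So $U(z)\le5KU(p)$. Symmetrically, $U(p)\le5KU(z)$.

Consequently, on $[a+1,b-1]$ the convex function $g(\nu)=\max_zu(z,\nu)-u(p,\nu)$ takes values in $[0,54K\tau U(p)]$. Its total variation there is at most $108K\tau U(p)$.

Associate with each step the interval $I=[\lambda,\mu+1]$. These intervals have disjoint interiors. All but three of the sound steps starting in $[a,b]$ have $I\subseteq[a+1,b-1]$.

For such a step, let $\eta=\max_Ig-\min_Ig$, and let $z$ be optimal at the midpoint of $I$. The affine function $u(z,\cdot)-u(p,\cdot)$ lies below $g$ and touches it at the midpoint. Its gaps to $g$ at the two endpoints therefore sum to at most $2\eta$. Hence
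$$\tau<\Gamma(\lambda,\mu+1)\le\frac{2\eta}{U(z)}\le\frac{10K\eta}{U(p)}.$$
Each such step uses more than $\tau U(p)/(10K)$ of the variation, so there are at most $1080K^2$ of them. ∎

For an integer $0\le\lambda<T$, call a price $b>\lambda$ *plausible* if
$$(z-\lambda)U(z)\le6K(b-\lambda)U(b)\quad\text{for all }\lambda<z\le b.$$
This property depends only on $U$ and $\lambda$.

**Lemma B.3** (Weights).

*(a) $W$ is nondecreasing and $\sum_{z\le y}1/U(z)\le W(y)\le kT/10$. If $x$ has survival function $S\le U$, then $\mathbb E[W(x)\mathbf 1\{x\ge1\}]\le3T$.*

*(b) If $b$ is plausible and $\lambda<p\le b$, then*
$$W(p)\ge\frac{b-\lambda}{24KU(b)}\Big(\frac{U(b)}{U(p)}\Big)^{3/2}.$$

*(c) Suppose $d(p,\lambda)\le9\tau$. If $p>\lambda$, then $p$ is plausible. If $p<\lambda$, then $U(p)\le2K/k$. In all cases $|p-\lambda|\le24K\,W(p)U(p)$.*

*Proof.* (a) The first claims follow from the definition. Since $\Pr[S(x)\le q]\le q$, the $z$-th summand of $W(x)$ has expectation at most
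$$\frac1{U(z)}\int_0^\infty\min\{1,U(z)/q\}^{3/2}\,dq=3.$$

(b) At least $(b-\lambda)/2$ integers $z\le b$ satisfy $z-\lambda\ge(b-\lambda)/2$. Each has $U(b)\le U(z)\le12KU(b)$. Sum their terms in $W(p)$.

(c) Let $\lambda<z\le p$. Admissibility and the deficit bound give
$$(z-\lambda)U(z)\le K\,u(z,\lambda)+\frac{K(z-\lambda)}k\le3K(p-\lambda)U(p)+\frac{U(z)}2.$$
Since $z-\lambda\ge1$, the price $p$ is plausible. Part (b) with $b=p$ then gives the last claim for $p>\lambda$.

Now let $p<\lambda$. Then $G(p)\le u(T,\lambda)-u(p,\lambda)\le U(p)/(2K)$, and admissibility gives $U(p)\le2K/k$. Each $z\ge p$ therefore contributes at least $1/(\sqrt{2K}\,U(p))$ to $W(p)$. There are more than $\lambda-p$ such $z$, which gives the last claim. ∎

### B.2 PRIVACY

**Effect on $G$.** Insert $x$ into $X$, and let $G$ change to $G+\Delta$. Clipping is monotone and 1-Lipschitz. So $\Delta(p)=0$ for $p>x$, and
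$$0\le\Delta(1)\le\dots\le\Delta(x)\le\frac1{mW(x)}.$$
Write $\Delta(p)=\sum_{y\le x}c_y\mathbf 1\{p\le y\}$. Then $\sum_y|c_y|\le2\Delta(x)$. Since $W$ is nondecreasing,
$$\sum_y|c_y|W(y)\le2/m.\tag{5}$$

Fix a transcript, and move along the admissible path $G+s\Delta$ for $s\in[0,1]$. Each penalty is built from finitely many affine functions of $s$ by maxima and minima. So the log-probability of the transcript is continuous and piecewise smooth in $s$. It suffices to bound its derivative by $\varepsilon/2$ at every $s$ where no two distinct affine pieces cross. Fix such an $s$, and evaluate deficits and soundness there.

**Influence on one step.** Let $\iota$ be the largest absolute derivative of any penalty in the step starting at $\lambda$. Steps with $\iota=0$ contribute nothing, so suppose $\iota>0$.

The corresponding penalty lies in $(0,\tau)$. Whichever of its three terms is active, it locally equals a constant plus or minus some $d(p,\nu)$, where
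$$\lambda\le\nu<T,\qquad d(p,\lambda)\le3\tau,\qquad d(p,\nu)\le3\tau.\tag{6}$$
Let $z$ locally attain the maximum defining $d(p,\nu)$. For every $z'$,
$$u(z',\nu)-u(z,\nu)\le d(p,\nu)\,(U(z')-U(z)).$$
Hence $d(z,\nu)\le3\tau$ as well. Call $[p^-,p^+]=[\min(p,z),\max(p,z)]$ the *span* of the step. Then $\iota\le\sum_y|c_y|\,\iota_y$, where
$$\iota_y=\frac{\big|(p^+-\nu)\mathbf 1\{p^+\le y\}-(p^--\nu)\mathbf 1\{p^-\le y\}\big|}{U(p^-)+U(p^+)}.$$
If $p^+\le y$, the numerator is $p^+-p^-$. If $p^-\le y<p^+$, it is $|p^--\nu|$, and Lemma B.3(c) applies. If $y<p^-$, it is zero. Thus
$$\iota_y\le\sum_{z'\le y}\frac{\mathbf 1\{z'\in\text{span}\}}{U(z')}+24K\,W(y)\,\mathbf 1\{y\in\text{span}\}.\tag{7}$$
By (5) and Lemma B.3(a), every step has $\iota\le50K/m$.

**Bounded overlap.** We claim that each price lies in the spans of at most $2C_0$ sound steps. Index the first and last such steps by $1$ and $2$. All such steps start in $[\lambda_1,\nu_2]$.

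By (6), convexity and Lemma B.2, at most $C_0$ of them start in $[\lambda_1,\nu_1]$. If $\nu_1<\nu_2$, apply Lemma B.1 to the prices $p_2^-\le p_1^+$. Lemma B.2 then allows at most $C_0$ of them to start in $[\nu_1,\nu_2]$. This proves the claim.

Summing (7) over the sound steps now gives $\sum_{\text{sound}}\iota\le100KC_0/m$.

**Total privacy loss.** Let $\kappa=7\ln T/\tau$. In one step, let $Q(o)$ be the probability of outcome $o$ under the exponential draw. Let $P(o)\ge T^{-6}$ be its overall probability. Then
$$|\partial_s\ln P(o)|\le\min\{1,\,Q(o)/P(o)\}\cdot2\kappa\iota.$$
Some outcome has penalty zero, so an unsound outcome has $Q(o)\le T^{-7}$. For it, $Q(o)/P(o)\le1/T$. There are at most $T$ steps. So the derivative for the whole transcript is at most
$$2\kappa\,(100KC_0+50K)/m,$$
which is at most $\varepsilon/2$ when $C$ is large. This proves (a). ∎

### B.3 ACCURACY

**A good event.** The variable $\widetilde S(p)$ is a weighted sum of independent Poisson variables. Its mean is $cS(p)$, and its weights are at most $1/(mW(p))\le U(p)/m$. Its variance satisfies
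$$\mathrm{Var}\,\widetilde S(p)\le\frac{S(p)}{mW(p)}\le\frac{U(p)^2}m.\tag{8}$$
By Bernstein's inequality, $|\widetilde S-cS|\le U/K$ everywhere, except with probability $2Te^{-m/(3K^2)}\le T^{-3}$. Because $U$ fits $S$, this bound implies $U/K-1/k\le\widetilde S\le2U$. In that case $G=\widetilde S$.

Each step is unsound with probability at most $T^{-4}+T^2\cdot T^{-7}\le2T^{-4}$. Let $\mathcal G$ be the event that $G=\widetilde S$ and all steps are sound. Then $\Pr[\mathcal G]\ge1-3T^{-3}$.

**Sampling error.** Condition (1) is trivial for $\lambda\ge T$, so fix $\lambda<T$. Let $b$ be the largest plausible price, which exists because $\lambda+1$ is plausible. Put
$$Z=\max_{\lambda<p\le b}\Big[(p-\lambda)\,|\widetilde S(p)-cS(p)|-\frac{U(p)}{4K}\Big]^+.$$
We claim that $\mathbb EZ\le C_1\Pi(\lambda)/m$ for an absolute constant $C_1$.

Partition $(\lambda,b]$ into blocks indexed by integers $j,l\ge0$, according to
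$$2^j\le U(p)/U(b)<2^{j+1},\qquad2^l\le p-\lambda<2^{l+1}.$$
Since $b$ is plausible, a nonempty block has $2^{j+l}\le6K(b-\lambda)$. Let $p_0$ be its smallest price, so that $S(p_0)\le2^{-l}\Pi(\lambda)$. Let $Y$ be the maximum of $(p-\lambda)|\widetilde S(p)-cS(p)|$ over the block.

The process $\widetilde S(p)-cS(p)$ is a martingale as $p$ decreases. Doob's inequality, (8) and Lemma B.3(b) give
$$\mathbb EY^2\le\frac{4^{l+2}S(p_0)}{mW(p_0)}=O\Big(\frac{2^{l+3j/2}\,U(b)\,\Pi(\lambda)}{m(b-\lambda)}\Big).$$
Apply $(Y-a)^+\le Y^2/(4a)$ with $a=2^jU(b)/(4K)$. The block contributes $O\big(2^{l+j/2}\Pi(\lambda)/(m(b-\lambda))\big)$ to $\mathbb EZ$. Summing over $l$ gives $O(2^{-j/2}\Pi(\lambda)/m)$. Summing over $j$ proves the claim.

**Comparison with an optimal price.** Values are integers, so $\Pi(\lambda+\frac12)$ is attained at an integer $p^*\in(\lambda,T]$, and $\Pi(\lambda)\le2\Pi(\lambda+\frac12)$. For $\lambda<z\le p^*$,
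$$(z-\lambda)U(z)\le80\big(\Pi(\lambda)+(p^*-\lambda)/k\big)\le240\,(p^*-\lambda)U(p^*).$$
Thus $p^*$ is plausible.

Assume $\mathcal G$. Let $\bar p=\min_{\nu\ge\lambda}p_\nu$ and $t=t(\lambda)=\max(\lambda,\bar p)$. Lemma B.1 gives $d(\bar p,\lambda)\le9\tau$. Using $U/(2K)\le(S+1/k)/8$ and $c\ge1/2$, we get
$$u(\bar p,\lambda)+\frac{U(\bar p)}{4K}\ \ge\ u(p^*,\lambda)-\frac{U(p^*)}{4K}\ \ge\ c\,\Pi(\lambda+\tfrac12)-Z-\frac1{8k}.$$
The left side is at most $c(t-\lambda+\frac12)S(t)+Z+\frac1{2k}$, by the following cases.

- If $\bar p>\lambda$, then $\bar p\le b$ by Lemma B.3(c), so the definition of $Z$ applies.
- If $\bar p=\lambda$, then $u(\bar p,\lambda)=0$ and $U(\bar p)/(4K)\le(S(t)+1/k)/16$.
- If $\bar p<\lambda$, then $u(\bar p,\lambda)\le0$ and $U(\bar p)\le2K/k$.

Hence, on $\mathcal G$,
$$(t-\lambda+\tfrac12)S(t)\ge\Pi(\lambda+\tfrac12)-4Z-2/k.$$
Off $\mathcal G$, the left side is nonnegative. Put $\theta=8C_1/m$, which is at most $1/2$ when $C$ is large. Then
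$$\mathbb E[(t-\lambda+1)S(t)]\ge(1-3T^{-3}-\theta)\,\Pi(\lambda+\tfrac12)-2/k.$$
For $T\ge4$ we have $1-3T^{-3}-\theta\ge(1-\theta)(1-\frac1{2T})$. Prices are at most $T$, so $(1-\frac1{2T})\Pi(\lambda+\frac12)\ge\Pi(\lambda+1)$. This proves (b). ∎

### B.4 RUNNING TIME

Lines 1 and 2 take time $O(|X|+T^2)$. For fixed $\lambda$, the deficit $d(p,\lambda)$ is the point $s$ where the line $u(p,\lambda)+sU(p)$ meets the decreasing convex function $\max_z(u(z,\lambda)-sU(z))$. Building this function and using binary search gives all deficits in total time $O(T^2\log T)$.

Call $p$ *live* in the step from $\lambda$ if $d(p,\lambda)<3\tau$. Outcomes with other prices all have penalty $\tau$, and $\min\{\Gamma(\lambda,\cdot),2\tau\}$ depends only on live prices. So a step takes time $O(T)$ per live price.

By convexity and Lemma B.2, each price is live in at most $C_0$ sound steps. The sound steps therefore take total time $O(T^2)$. The expected number of unsound steps is at most $2T^{-3}$, and each takes time $O(T^2)$. This proves (c). ∎

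## C MORE DETAILS FOR BOUNDED DISTRIBUTIONS

### C.1 PROOF OF THEOREM 3.3

**Privacy and time.** The reserve stage is $\varepsilon$-DP by Lemma 2.3. In each later stage, fix the Poisson draw and the uniform random numbers used for marking. Replacing one sample then deletes at most one element and inserts at most one element in the whole family $(X_i)$.

Each such operation costs at most $\varepsilon/2$. For the envelopes, this holds because $\sum_j2^{-j/2}/8<1/2$. For the schedules, it is Theorem 3.2(a). The stages use disjoint samples, so the learner is $\varepsilon$-DP.

Reading the samples and computing the quantiles take time $O(kn)$. Theorem 3.2(c) accounts for the rest.

**Thinning.** We analyze THIN without the cap on $N$. The cap matters in one of the two calls with probability at most $2e^{-n_0/3}\le1/(2T)$.

By Poisson splitting and independence of the bidders, the multiplicities of all pairs $(i,x)$ are independent Poisson variables. Their means are
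$$n_0\,c_i\,w_i(x)\Pr[x_i=x],\qquad c_i=\prod_{j<i}(1-\mathbb Ew_j(x_j))\ge1-\sum_j\mathbb Ew_j(x_j).\tag{9}$$

**Reserve.** Let $Y_p=\#\{i:y_i\ge p\}$ and $A_p=\mathbb EY_p$. Except with probability $Te^{-\varepsilon m/16}+2e^{-m/32}\le1/(2T)$, two things hold. QUANT has error at most $m/8$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the empirical CDF of its input is within $1/8$ of the true CDF.

Then $\Pr[Y_{r+1}<T]\ge1/4$, and $\Pr[Y_r\ge T]\ge1/4$ if $r\ge1$. Since $\mathrm{Var}\,Y_p\le A_p$, the inequalities of Chebyshev and Markov give
$$A_{r+1}\le4T,\qquad A_r\ge T/4\ \text{ if }r\ge1.$$
Fix such an $r$. From now on, $S_i$ and $\Pi_i$ refer to $x_i$. Thus $\sum_iS_i(1)\le4T$.

**Envelopes.** By (9), the count $N(p)$ for $X_i$ is Poisson with mean $c_ikmS_i(p)$, where $c_i\in[1/2,1]$. Chernoff bounds give
$$kmS_i(p)/4-m\le N(p)\le2kmS_i(p)+m\qquad\text{for all }p\in[T],$$
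except with probability $2Te^{-m/4}$. Also $\mathrm{err}(z_j)\le2^jm/2$ for all $j<J$, except with probability $\sum_jT\exp(-\varepsilon m2^{j/2}/32)$. These failure probabilities total at most $T^{-2}$.

Suppose neither failure occurs, and let $j=\min\{j':z_{j'}<p\}$.

- If $j<J$, then $N(p)\le\frac32\,2^jm$, so $kS_i(p)\le10\cdot2^j$. The last bound is trivial if $j=J$.
- If $j\ge1$, then $z_{j-1}\ge p$. Hence $N(p)\ge2^jm/4$, so $2^j\le8kS_i(p)+4$. The last bound is trivial if $j=0$.

Therefore $U_i$ fits $S_i$. Let $F$ be the sum of $S_i(1)$ over the bidders whose envelopes do not fit. We have shown that $\mathbb EF\le4/T$, and so $\Pr[F>1]\le4/T$.

**Schedules.** Fix envelopes with $F\le1$. By Lemma B.3(a), the last stage has $\sum_i\mathbb Ew_i(x_i)\le1/4+F/120\le1/2$. By (9), the schedules are independent, and Theorem 3.2(b) applies to every bidder whose envelope fits.

Every other bidder satisfies (1) with $\xi_i=TS_i(1)$, because $t_i(\lambda)\ge\lambda$ and $\Pi_i\le TS_i(1)$. Let $R$ be the payment in the score auction on $x$. Theorem 3.1 gives
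$$\mathbb ER\ge(1-20\theta)\,\mathrm{OPT}(x)-52-10TF.$$

**Restoring the reserve.** The final allocation rule is monotone. If $r=0$, it collects $R$. If $r\ge1$, it collects $r+R\le T$ except in two cases: either $Y_r=0$, or the score winner comes first in the random order among the $Y_r$ bidders with $y_i\ge r$.

These exceptions have probability at most
$$\mathbb E\frac2{Y_r+1}=2\int_0^1\mathbb E\,s^{Y_r}\,ds\le2\int_0^1e^{-(1-s)A_r}\,ds\le\frac8T.$$
So they cost at most $8$ in expectation.

Shifting a value by $r$ shifts its profit function by $r$. By Lemma 2.1, $(\phi_i(y_i)-r)^+$ therefore has the same law as the positive part of the ironed virtual value of $x_i$. Together with Lemma 2.2, this gives
$$r+\mathrm{OPT}(x)\ge\mathrm{OPT}(y)\ge\mathrm{OPT}-1,\qquad\mathrm{OPT}(x)\le\mathrm{OPT}.$$

**Putting it together.** Besides $20\theta\,\mathrm{OPT}$, the expected losses are at most:

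- $92$ for the schedules;
- $8$ for restoring the reserve;
- $1$ for rounding;
- $5$ for the excluded events, whose total probability is at most $5/T$.

They sum to $106$ units of $h/(T-1)$. ∎

### C.2 PROOF OF THEOREM 1.2

Take $T=1+\lceil848/\alpha\rceil$ and $m=\lceil C\ln T/\varepsilon+160C'/\alpha\rceil+T$. Since $\mathrm{OPT}\le h$, Theorem 3.3 gives expected loss at most $\alpha h/4$, with the stated sample size and running time. The loss is nonnegative, so by Markov's inequality it exceeds $\alpha h$ with probability at most $1/4$.

For confidence $1-\beta$, run $B=\lceil\log_2(3/\beta)\rceil$ copies on disjoint data. Except with probability $\beta/3$, one of them has loss at most $\alpha h/2$.

Now take $O(\log(B/\beta)(\alpha^{-2}+(\alpha\varepsilon)^{-1}))$ fresh samples. By Hoeffding's inequality, all $B$ empirical revenues are within $\alpha h/8$ of their means, except with probability $\beta/3$. Lemma 2.3 privately selects a copy within $\alpha h/4$ of the empirical best, except with probability $\beta/3$. The selected auction has loss at most $\alpha h$. ∎

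## D MORE DETAILS FOR UNBOUNDED DISTRIBUTIONS

We prove Theorem 1.4.

**Lemma D.1.** *For regular distributions, $\Pr[\max_iv_i\ge p]\le3/4$ implies $\mathrm{OPT}\le7p$.*

*Proof.* Let $q_i=S_i(p)$. Then $q_i\le3/4$ and $\sum_iq_i\le\ln4$. For $0<q\le q_i$, concavity and nonnegativity of $R_i$ give $R_i(q)\le R_i(q_i)/(1-q_i)\le4pq_i$. Hence $\Pi_i(p)\le4pq_i$.

Given the other bids, an auction earns no more profit from bidder $i$ at cost $p$ than the best posted price does. Therefore $\mathrm{OPT}\le p+\sum_i\Pi_i(p)\le(1+4\ln4)p\le7p$. ∎

**Finding the scale.** Use half of the samples, $n_1$ in number. For $j\in\mathbb Z$, let $N(j)$ count those with $\max_iv_i\ge2^j$. Apply Lemma 2.3 with the error function of Section 2.3, target $n_1/2$, and the prior
$$\pi(j)=\frac2{3(|j|+1)(|j|+2)}.$$
The error is constant on each of $O(n_1)$ intervals, and sums of $\pi$ telescope, so this distribution can be sampled efficiently.

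By DKW, the empirical CDF of $\max_iv_i$ is within $1/8$ of the truth, except with probability $2e^{-n_1/32}$. In that case, every $j$ with error at most $n_1/8$ satisfies
$$\Pr[\max_iv_i\ge2^j]\ge1/4,\qquad\Pr[\max_iv_i\ge2^{j+1}]\le3/4.$$
Posting the price $2^j$ and applying Lemma D.1 show that
$$2^j/4\le\mathrm{OPT}\le14\cdot2^j.\tag{10}$$
In particular, an index $j^*$ of error zero has $|j^*|\le|\log_2\mathrm{OPT}|+4$. By Lemma 2.3, the output satisfies (10) with probability at least $5/6$, once $n_1$ is a large constant multiple of $\log(2+|\log\mathrm{OPT}|)/\varepsilon$.

**Learning the auction.** Cap the values at $h=112\cdot2^j/\alpha$. Under (10), $8\,\mathrm{OPT}/\alpha\le h\le448\,\mathrm{OPT}/\alpha$. By Lemma 2.2, capping loses at most $\alpha\,\mathrm{OPT}/2$.

Run DPAUCTION on the remaining samples with $T=\Theta(\alpha^{-2})$ and $m=\Theta(1/\alpha+\log T/\varepsilon)$. For suitable constants, Theorem 3.3 bounds the expected further loss by $\alpha\,\mathrm{OPT}/12$. By Markov's inequality, that loss exceeds $\alpha\,\mathrm{OPT}/2$ with probability at most $1/6$.

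The two halves of the data are disjoint, so the algorithm is $\varepsilon$-DP. The requirements on $n_1$ and $49kTm$ give the stated sample size. ∎

## E PROOF OF THE LOWER BOUND

We prove Theorem 1.3. By scaling, assume $h=1$.

**Hard instances.** Let $\gamma=512\alpha$, and fix an integer $L$ with $2\le L\le1/\gamma$. Put $p_0=0$ and $p_j=L/(2L+1-j)\in[1/2,1)$ for $j\in[L]$.

Let $P_0$ be the distribution on these points with $S(p_j)=1/(8kp_j)$ for $j\ge1$. Every point has mass at least $1/(8kL)$. Obtain $P_j$ from $P_0$ by moving mass $\gamma/(8k)$ from $p_{j-1}$ to $p_j$.

Under $P_j$, the price $p_j$ earns $(1+\gamma p_j)/(8k)$. Every other $p_l$ with $l\ge1$ earns $1/(8k)$. The value is positive with probability at most $1/(2k)$.

Draw $J_1,\dots,J_k$ independently and uniformly from $[L]$. Give bidder $i$ the distribution $P_{J_i}$.

**Decoding an auction.** Given an auction $M$, let $a_{ij}$ be bidder $i$'s winning probability when she bids $p_j$ and all others bid $0$. Put $z_{ij}=a_{ij}-a_{i,j-1}$. Truthfulness gives $z_{ij}\ge0$, and $\sum_jz_{ij}\le1$. Let $\widehat J_i$ maximize $z_{ij}$ over $j\in[L]$.

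A bidder with value $0$ pays nothing. By the downward incentive constraints, bidder $i$'s payment at $p_j$ against zero bids is at most $\sum_{l\le j}p_lz_{il}$. So when all other values are $0$, her expected payment is at most
$$\frac{1+\gamma\,p_{J_i}z_{iJ_i}}{8k}.$$

Modify $M$ on the support in two ways. Bidders who report $0$ receive nothing. When all bidders other than $i$ report $0$, bidder $i$ is offered the price $p_{J_i}$. The result is feasible. It remains truthful on the support, because $M$ is individually rational and has nonnegative payments. By Lemma 2.1, its revenue is at most OPT.

The modification lowers no bidder's expected payment. If $\widehat J_i\ne J_i$, then $z_{iJ_i}\le1/2$. All other values are $0$ with probability at least $1/2$, so in this case bidder $i$'s expected payment rises by at least $\gamma/(64k)$. Thus
$$\mathrm{OPT}-\mathrm{Rev}(M,\mathbf D)\ge\frac{8\alpha}k\,\#\{i:\widehat J_i\ne J_i\}.$$
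A successful run therefore decodes at least $7k/8$ indices. Since success has probability at least $2/3$, some bidder $i$ satisfies
$$\Pr[\widehat J_i=J_i]\ge7/12.\tag{11}$$

Now consider a reference experiment in which this bidder's samples come from $P_0$ and everything else is unchanged. There the data are independent of $J_i$, so the event in (11) has probability $1/L$.

**The statistical term.** Take $L=2$. Then $\mathrm{KL}(P_j\|P_0)\le\chi^2(P_j\|P_0)\le\gamma^2/(2k)$. Pinsker's inequality gives
$$\frac7{12}-\frac12\le\sqrt{\frac{n\gamma^2}{4k}}.$$
Hence $n\ge k/(36\gamma^2)=\Omega(k/\alpha^2)$.

**The privacy term.** Take $L=\lfloor1/\gamma\rfloor$. Couple the two experiments so that the number of differing entries is $\mathrm{Binomial}(n,\gamma/(8k))$. By Markov's inequality, with probability at least $11/12$ this number is at most $s=768n\alpha/k$.

For datasets $V,V'$ that differ in at most $s$ entries, group privacy gives
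$$\Pr[\mathcal A(V)\in E]\le e^{\varepsilon s}\big(\Pr[\mathcal A(V')\in E]+\delta/\varepsilon\big).$$
Averaging this inequality over the coupling and using (11),
$$\frac12\le e^{\varepsilon s}\Big(\frac1L+\frac\delta\varepsilon\Big)\le1025\,\alpha\,e^{\varepsilon s}.$$
For $\alpha\le10^{-7}$, it follows that $\varepsilon s\ge\frac12\ln(1/\alpha)$. Hence
$$n\ge\frac{k\ln(1/\alpha)}{1536\,\alpha\varepsilon}.$$
The two bounds together prove the theorem. ∎
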